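\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,bbm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The smallest range of an optimal unrestricted procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson's unrestricted procedure learns a dictionary $F$ of $m$ functions at the fast rate, and always returns a member of $(F+F)/2$. It therefore adds $\binom m2$ functions to the dictionary. We show that this number cannot be lowered even by one. A procedure whose range contains fewer than $\binom m2$ new functions, however they are chosen, suffers the slow rate of a proper procedure.

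We also find what a shorter list can achieve. For bounded problems and $K\le 0.99\binom m2$ new functions, the optimal sample complexity for accuracy $\eps$ and confidence $1-\delta$ is, up to absolute constants,
$$
\frac{\log m}{\eps}+\frac{1}{\eps^2}\log\frac{m^2}{(K+m)\delta}.
$$
The threshold disappears when the underlying distribution is known, and in that case we find the tradeoff up to logarithmic factors.
\end{abstract}

\section{Unrestricted procedures and their ranges}

A learner is handed a dictionary $F=\{f_1,\dots,f_m\}$ and $N$ independent copies of a pair $(X,Y)$ whose law $P$ is unknown. The risk and the excess risk of a function $g$ are
$$
R_P(g)=\int (g(x)-y)^2\,dP \qquad\text{and}\qquad {\cal E}_P(g)=R_P(g)-\min_{f\in F}R_P(f).
$$
A procedure \emph{succeeds} for $P$, with accuracy $\eps$ and confidence $1-\delta$, if its output has excess risk at most $\eps$ with probability at least $1-\delta$.

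A proper procedure, which has to return a member of $F$, needs a sample of order $1/\eps^2$ in the worst case. An unrestricted procedure may return any function, and needs a sample of order only $1/\eps$. The classical procedures of the second kind choose from a continuum of convex combinations. The procedure of Mendelson \cite{M} is far more economical, as its output always lies in
$$
U=\frac{F+F}{2}.
$$
So the slow rate can be removed by a finite list of $\binom m2$ additional functions, drawn up before any data are seen. The question studied here is whether a shorter list would do.

There are good reasons to expect that it would. The list may contain any functions at all: averages of large groups, medians, votes, or tiny perturbations of members of $F$. One such function might do the work of many midpoints. In fact, we will see that when the law of $X$ is known, $O(m\log m)$ functions already give a sample size of order $1/\eps$.

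We say that a procedure, possibly randomized, has \emph{range} $G$ if $F\subset G$ and its output always belongs to $G$. The members of $G\setminus F$ are the \emph{new} functions.

Absolute constants are denoted by $c,C,\dots$ and need not be the same in different formulas. The symbols $\lesssim$ and $\sim$ stand for inequality and equivalence up to such constants. As in \cite{M}, $f^*$ is a risk minimizer in $F$ and $\sigma^2=R_P(f^*)$. We use the notation $R_P$ for any finite measure $P$. Throughout, $m\ge2$ and $0<\delta\le 1/10$.

\subsection{The geometric obstruction for a general range}

Lower bounds for proper procedures cannot simply be applied to the finite class $G$. They concern competing with the best member of $G$, whereas our learner only has to compete with the best member of $F$. The relevant notion is the following.

\begin{Definition}
A law $P$ \emph{exposes} a set $T\subset\{1,\dots,m\}$ if $R_P(f_i)=\min_{g\in G}R_P(g)$ for every $i\in T$.
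\end{Definition}

If two distant functions are exposed, a perturbation of $P$ of size $1/\sqrt N$ can make either one the winner. The learner cannot tell which, and $G$ offers no compromise between them. Midpoints rule this out, because
\begin{equation}\label{eq:mid}
R_P\Bigl(\frac{f+h}{2}\Bigr)=\frac{R_P(f)+R_P(h)}{2}-\frac14\|f-h\|_{L_2}^2 .
\end{equation}

\begin{framed}
For the dictionary of $m$ coordinate functionals, every range with fewer than $\binom m2$ new functions leaves a pair that some well-behaved law exposes. Every range of cardinality $m^2/k$, with $k$ large, leaves an exposed set whose size is a power of $k$.
\end{framed}

\section{The main results in detail}

Our lower bounds make no use of heavy tails. Call a law \emph{$L$-regular} if
$$
\|w\|_{L_\infty}\le L\|w\|_{L_2}\ \text{ for every } w\in U-U, \qquad\text{and}\qquad \|f^*(X)-Y\|_{L_\infty}\le L\sigma .
$$
Such a law satisfies the uniform integrability condition \cite[Assumption 2.1]{M} with $\kappa\equiv 2L$, and the parameter $L_T$ of \cite{M} is at most $L$.

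\begin{framed}
\begin{Theorem}\label{thm:exact}
There is an absolute constant $L$ with the following property. Let $F$ consist of the coordinate functionals on $\R^m$, and let $G\supset F$ be any set of functions with
$$
|G\setminus F|<\binom m2 .
$$
Then there is $\sigma_0>0$ such that for every $0<\eps\le\sigma_0^2/4$ there are two $L$-regular laws with $\sigma_0^2/2\le\sigma^2\le\sigma_0^2$, and any procedure with range $G$ that succeeds for both requires
$$
N\ge \frac{\sigma^4}{\eps^2}\log\frac1{4\delta}.
$$
\end{Theorem}
\end{framed}

With exactly $\binom m2$ new functions, the dictionary estimate of \cite{M} is of order $(\sigma^2/\eps)\log(m/\delta)$. Thus $(F+F)/2$ is a range of the smallest possible cardinality.

In Theorem \ref{thm:exact} the scale $\sigma_0$ is chosen after $G$. In the next result the scale is fixed in advance, and the range may be tailored to $\eps$ and $\delta$. We use the bounded framework of \cite[Appendix B]{M}. Let $N(m,K,\eps,\delta)$ be the smallest $N$ with this property: for every dictionary of $m$ functions bounded by $1$, some procedure with at most $K$ new functions succeeds for every law with $|Y|\le1$. It is known that
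\begin{equation}\label{eq:known}
N(m,K,\eps,\delta)\lesssim \frac{\log(m/\delta)}{\eps}\qquad\text{if } K\ge\binom m2
\end{equation}
(see \cite{M,KRV}; a short proof is included in Appendix \ref{app:upper}). From here on, set
$$
k=\frac{m^2}{K+m}.
$$

\begin{framed}
\begin{Theorem}\label{thm:tradeoff}
Let $0<\eta\le1$, $\ 0\le K\le(1-\eta)\binom m2$ and $0<\eps\le\eta/256$. Then
$$
\frac{\log m}{\eps}+\eta\,\frac{\log(k/\delta)}{\eps^2}\ \lesssim\ N(m,K,\eps,\delta)\ \lesssim\ \frac{\log m}{\eps}+\frac{\log(k/\delta)}{\eps^2}.
$$
The lower bound holds for the coordinate functionals on $\{-1,0,1\}^m$, and its second term is forced by $C\eta^{-1/2}$-regular laws.
\end{Theorem}
\end{framed}

Three ranges of $K$ are worth noting.
\begin{description}
\item{$\bullet$} If $K\le m^{1.99}$ and $m$ is large, the sample complexity is $\sim\eps^{-2}\log(m/\delta)$. That many new functions gain only a constant factor over a proper procedure.
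\item{$\bullet$} As $K$ grows to $0.99\binom m2$, the factor $\log m$ in the slow term fades, but the slow term remains.
\item{$\bullet$} Taking $\eta=1/\binom m2$ shows that the dependence on $\eps$ changes from $\eps^{-2}$ to $\eps^{-1}$ exactly at $K=\binom m2$.
\end{description}

\begin{Remark}
We do not know whether the factor $\eta$ can be removed from Theorem \ref{thm:tradeoff}. It affects the constant as $K/\binom m2\to1$, but not the location of the threshold.
\end{Remark}

The threshold is caused by the learner's ignorance of the law of $X$. Define $N_{\rm known}$ in the same way as $N$, but allow the procedure and its range to depend on that law.

\begin{Theorem}\label{thm:knownX}
If $Cm\log m\le K\le\binom m2$ and $0<\eps\le c/k$, then
$$
\frac{k\log(1/\delta)}{\eps}\ \lesssim\ N_{\rm known}(m,K,\eps,\delta)\ \lesssim\ \frac{k\log(2k)\log(m/\delta)}{\eps}.
$$
\end{Theorem}

Here sample size and range size can be traded for each other, and their product is $m^2/\eps$ up to logarithms. Even so, matching \eqref{eq:known} at $\delta\le1/m$ takes a range of cardinality $\gtrsim m^2$. The proof is in Appendix \ref{app:known}.

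\subsection{Example -- midpoints along a graph}

Suppose that the new functions are the midpoints of the edges of a graph on $\{1,\dots,m\}$ with $K$ edges. If the $f_i$ are orthonormal and $T$ is an independent set, then the target $Y=\sum_{i\in T}f_i(X)$ exposes $T$. By Tur\'an's theorem there is an independent set of size at least $m^2/(2K+m)$, and the extremal graph is a disjoint union of cliques.

Theorem \ref{thm:tradeoff} says that arbitrary functions do essentially no better than this extremal graph, which is the one used for the upper bound. Theorem \ref{thm:knownX} shows why the general case needs a different argument: the law of $X$ has to be built from $G$.

\vskip0.3cm
Let us compare this with earlier work. The case $K=0$ is classical \cite{LBW,JRT}. Without any restriction on the range, the optimal rate was identified in \cite{Ts03} and attained with high probability in \cite{Aud,LM,LR}. The closest result is due to Ga\"iffas and Lecu\'e \cite{GL}, who showed that two is the least number of members of $F$ that an optimal convex combination has to involve. Their procedures range over whole segments, and their lower bound is the one for $K=0$. Following \cite{M}, midpoints were used in \cite{BZ,KRV,HZC}. The more recent bounds in \cite{BM,M26} replace the Rademacher complexities by gaussian ones, for proper procedures under a convexity condition. We know of no earlier bound beyond the unrestricted one that applies to all ranges of a given cardinality larger than $m$.

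The tools we use are standard: separation of convex sets, the fact that realizing all sign patterns forces linear independence, and the Sauer--Shelah lemma. For a fixed law of $X$, preventing exposure is the problem of blocking Delaunay edges, which was studied in the plane in \cite{ADH,Aich}. The upper bound in Theorem \ref{thm:knownX} is a quantitative, high-dimensional form of the idea of placing blockers next to each point.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:pair}

Let $\Omega=\{-1,0,1\}^m$ and $f_i(x)=x_i$, and let $G$ have at most $K$ new functions. The argument has three steps. We first show that a new function is relevant only to pairs through one vertex, or to the sides of one triangle. A dimension count then shows that $K$ functions protect at most $K$ pairs. Finally, we expose an unprotected pair.

\subsection{Sorting the new functions}

Let $Q_{ij}$ be the law under which $X$ is uniform on $\{x\in\{-1,1\}^m:x_i=x_j\}$ and $Y=X_i$. Say that $g$ \emph{fits} $\{i,j\}$ if $R_{Q_{ij}}(g)<1/4$. Note that $f_l$ fits $\{i,j\}$ only if $l\in\{i,j\}$.

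\begin{Lemma}\label{lem:fit}
The pairs that a function fits either have a common element or are the three sides of a triangle.
\end{Lemma}

\begin{proof}
Let $\{i,j\}$ and $\{a,b\}$ be disjoint. The event $\{x_i=x_j=-x_a=-x_b\}$ has probability $1/4$ under both $Q_{ij}$ and $Q_{ab}$, and the two conditional laws of $X$ coincide. On this event $(g-x_i)^2+(g-x_a)^2\ge2$. Hence $R_{Q_{ij}}(g)+R_{Q_{ab}}(g)\ge1/2$, and $g$ cannot fit both pairs. An intersecting family of pairs is a star or a triangle.
\end{proof}

Each new function $g$ falls into one of three cases. All choices are made by a fixed rule that depends only on the restriction of $g$ to $\Omega$.
\begin{description}
\item{$(1)$} The pairs that $g$ fits have a common element, or there are no such pairs. Choose a common element (any index, in the latter case) and call it the \emph{owner} of $g$.
\item{$(2)$} They form a triangle $\Delta$, and $|g(x)-x_a|\le1/4$ whenever $x\in\Omega$ and $x_a=x_b$ for distinct $a,b\in\Delta$. Call $g$ a \emph{median} on $\Delta$. It has no owner.
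\item{$(3)$} They form a triangle $\Delta$, but there are distinct $a,b\in\Delta$ and a point $z\in\Omega$ with $z_a=z_b$ and $|g(z)-z_a|>1/4$. Fix one such choice, and say that $g$ is \emph{refuted} at $\{a,b\}$ with \emph{witness} $z$. The owner of $g$ is the third vertex of $\Delta$.
\end{description}
The \emph{label} of $g$ records the pairs it fits, its case, its owner, and the pair at which it is refuted. Let $G_i$ be the set of new functions owned by $i$. By construction,
\begin{equation}\label{eq:cases}
\text{a new function that fits $\{i,j\}$ is a median, is refuted at $\{i,j\}$, or lies in $G_i\cup G_j$.}
\end{equation}

\subsection{A dimension count}

For $i\ne j$ consider the nonempty set
$$
S_{ij}=\bigl\{x\in\Omega:\ x_i=0,\ \ x_j\ne0,\ \ x_l=0 \text{ whenever there is a median on }\{i,j,l\}\bigr\}.
$$
Say that $i$ \emph{covers} $j$ if some $u\in{\rm span}(G_i)$ satisfies $x_ju(x)>0$ for all $x\in S_{ij}$. A pair is \emph{covered} if one of its elements covers the other.

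\begin{Lemma}\label{lem:count}
At most $K$ pairs are covered.
\end{Lemma}

\begin{proof}
Give each covered pair a single direction $i\to j$ for which $i$ covers $j$, and put $J_i=\{j:i\to j\}$. For every median on a triangle $\{i,j,l\}$ with $j,l\in J_i$, remove one of $j,l$ from $J_i$. Let $J_i'$ be what remains. A triangle has at most one vertex with two outgoing sides, so each median is responsible for at most one removal in total.

Fix $i$, and for $j\in J_i'$ let $u_j\in{\rm span}(G_i)$ show that $i$ covers $j$. We claim that the $u_j$ are linearly independent. Given coefficients $(c_j)_{j\in J'_i}$, not all zero, let $x_j={\rm sign}(c_j)$ for $j\in J_i'$, with ${\rm sign}(0)=0$, and let all other coordinates of $x$ vanish. If $c_j\ne0$ then $x\in S_{ij}$, because a median on $\{i,j,l\}$ forces $l\notin J'_i$. Hence $\sum_jc_ju_j(x)>0$, which proves the claim.

It follows that $|J_i'|\le|G_i|$. So $\sum_i|J_i|$ is at most $\sum_i|G_i|$ plus the number of medians, and that is the number of new functions.
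\end{proof}

\subsection{From an uncovered pair to a lower bound}

For $\Lambda>0$ set $g_\Lambda(x)=g(\Lambda x)/\Lambda$.

\begin{Lemma}\label{lem:pair}
Let $\Lambda\ge1$, and assume that $g$ and $g_\Lambda$ have the same label for every new $g$. Let $\{i,j\}$ be an uncovered pair at which $n$ functions are refuted. Let $0<p\le1/64$ satisfy $64np\le\Lambda^2$, and let $0<\eps\le p/4$.

Then there are two $Cp^{-1/2}$-regular laws with $X\in\Omega\cup\Lambda\Omega$, $|Y|\le\Lambda$ and $p/2\le\sigma^2\le p$, such that a procedure with range $G$ succeeds for both only if
$$
N\ge\frac{p}{32\eps^2}\log\frac1{4\delta}.
$$
\end{Lemma}

\begin{proof}
Since $i$ does not cover $j$, the origin cannot be strictly separated from the vectors $(x_jg(x))_{g\in G_i}$, $x\in S_{ij}$. It therefore lies in their convex hull. In other words, there is a law $\nu_{ij}$ under which
$$
X\in S_{ij},\qquad Y=X_j,\qquad \E\, Yg(X)=0\ \text{ for every } g\in G_i .
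$$
In particular, $R_{\nu_{ij}}(g)\ge1$ for $g\in G_i$. Define $\nu_{ji}$ in the same way.

Let $Q$ be the law of $(\Lambda X,\Lambda Y)$ under $Q_{ij}$. Let $Q'$ be the law of $(\Lambda z,\Lambda z_i)$, where $z$ is the witness of $g_\Lambda$ and $g$ is uniform among the functions refuted at $\{i,j\}$. If $n=0$ take $Q'=Q$. Put
$$
P=\Bigl(\frac12-p\Bigr)(Q+Q')+p\,(\nu_{ij}+\nu_{ji}).
$$
Under $Q$ and $Q'$ we have $X_i=X_j=Y$, and so $R_P(f_i)=R_P(f_j)=p$. By \eqref{eq:cases}, every other $g\in G$ is of one of four kinds.
\begin{description}
\item{$\bullet$} If $g$ does not fit $\{i,j\}$, neither does $g_\Lambda$, and $R_P(g)\ge R_Q(g)/4\ge\Lambda^2/16\ge p$.
\item{$\bullet$} If $g$ is refuted at $\{i,j\}$, then $R_P(g)\ge R_{Q'}(g)/4\ge\Lambda^2/(64n)\ge p$.
\item{$\bullet$} If $g\in G_i\cup G_j$, its risk under one of $\nu_{ij},\nu_{ji}$ is at least $1$, and $R_P(g)\ge p$.
\item{$\bullet$} If $g$ is a median on $\{i,j,l\}$, then $|g|\le1/4$ on $S_{ij}$, where $x_i=x_l=0$. The same holds on $S_{ji}$. Hence $R_P(g)\ge2p\cdot 9/16\ge p$.
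\end{description}
Thus $P$ exposes $\{i,j\}$.

Let $\theta=2\eps/p\le1/2$ and $P_\pm=P\pm p\theta(\nu_{ij}-\nu_{ji})$. Under each of these laws the better of $f_i,f_j$ has risk $p(1-\theta)$, and the other members of $F$ have risk at least $1/2$. For every $g\in G$,
$$
{\cal E}_{P_+}(g)+{\cal E}_{P_-}(g)=2R_P(g)-2p(1-\theta)\ge4\eps .
$$
No output is accurate for both laws, so a procedure that succeeds for both is a test between them with errors at most $\delta$. By the Bretagnolle--Huber inequality \cite[Chapter 2]{Ts09}, the two errors of any test sum to at least $\frac12\exp(-N\,{\rm KL}(P_+\|P_-))$. The divergence is at most that between the mixture weights, which is $2p\theta\log\frac{1+\theta}{1-\theta}\le8p\theta^2$. This gives the bound on $N$.

It remains to check regularity. We have $\sigma^2=p(1-\theta)$ and $|f^*(X)-Y|\le1$. Any $w\in U-U$ is a linear form with coefficients in $\frac12\mathbb Z$, and $|w(X)|\le2\Lambda$. If $w$ is not a multiple of $x_i-x_j$, then $|w(X)|\ge\Lambda/2$ with $Q$-probability at least $1/2$. If $w=a(x_i-x_j)$, then $|w(X)|$ equals $|a|$ with probability $2p$ and vanishes otherwise.
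\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:exact}.}
There are finitely many labels and finitely many new functions. Hence there are integers $0\le r<r'$ such that $g_{m^r}$ and $g_{m^{r'}}$ have the same label for every new $g$. Put $\lambda=m^r$ and $\Lambda=m^{r'-r}\ge m$, and consider the range $\{g_\lambda:g\in G\}$.

By Lemma \ref{lem:count} it has an uncovered pair. At most $m^2\le\Lambda^2$ functions are refuted there, so Lemma \ref{lem:pair} applies with $p=1/64$ and accuracy $\eps/\lambda^2$. Multiplying $(X,Y)$ by $\lambda$ takes us back to $G$, multiplies risks by $\lambda^2$ and preserves regularity. The theorem follows with $\sigma_0^2=\lambda^2/64$. \qed

\section{Proof of Theorem \ref{thm:tradeoff}}

The main task is to prove that
\begin{equation}\label{eq:goal}
N\gtrsim \frac{\log k}{\eps^2}\qquad\text{if } k\ge k_0\ \text{ and }\ \eps\le\frac1{200},
\end{equation}
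where $k_0$ is a large absolute constant. For that we expose $t=\lfloor k^{1/20}\rfloor$ functions at constant distances from one another.

The laws of Section \ref{sec:pair} let one exposed function err at a time, which would give distances of order $1/\sqrt t$. We therefore start from a law under which half of them err simultaneously. For a well-chosen $T$, this law nearly has the required orthogonality properties. We then correct it so that they hold exactly.

Since $|Y|\le1$, truncating at $\pm1$ does not increase the risk. So assume that $G$ consists of functions from $\Omega$ to $[-1,1]$. Note that $|G|\le m^2/k$ and $t\le m/2$.

In this section $Y$ is a random sign. A coordinate is \emph{free} if it is independent of everything else and takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

\subsection{Choosing the set $T$}

For $A\subset\{1,\dots,m\}$, let $Q_A$ be the law under which $Y$ is symmetric, $X_i=Y$ for $i\in A$, and the other coordinates are free. Put $a_g(A)=\E_{Q_A}Yg(X)$, and
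$$
H_i=\Bigl\{g\in G: a_g(\{i\})>\frac1{4t}\Bigr\},\qquad E_i={\rm span}(H_i).
$$
For laws $\mu,\mu'$ on $\Omega$ let
$$
d_i(\mu,\mu')=\sup_{u\in E_i,\ z\in\R}\bigl|\mu(u>z)-\mu'(u>z)\bigr| .
$$
Let $\mu_i$ be the law with $X_i=0$ and all other coordinates free. Given $T\ni i$ and a law $\pi$ on $\{-1,0,1\}$, let $\mu_i^\pi$ be the product law obtained from $\mu_i$ by giving each coordinate in $T\setminus\{i\}$ the law $\pi$. We write $[s]$ for the point mass at $s$.

\begin{Lemma}\label{lem:T}
There is a set $T$ of cardinality $t$ such that:
\begin{description}
\item{$(a)$} $R_{Q_T}(g)\ge1/4$ for every $g\in G\setminus\bigcup_{i\in T}H_i$;
\item{$(b)$} $d_i(\mu_i,\mu_i^\pi)\le\gamma:=1/(8t^2)$ for every $i\in T$ and each of the four laws $\pi=[s]$ and $\pi=([0]+[s])/2$, $s=\pm1$.
\end{description}
\end{Lemma}

\begin{proof}
Select $j_1,\dots,j_t$ at random without replacement. Put $T_q=\{j_1,\dots,j_q\}$ and $T=T_t$.

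\vskip0.2cm
\emph{Part $(a)$.} Let $\chi_j=4\cdot\IND_{\{X_j=Y\}}-1$. Under $Q_A$, the variables $\chi_j$, $j\notin A$, are independent with mean $0$ and variance $3$. Also, $1+\chi_j$ is the density of $Q_{A\cup\{j\}}$ with respect to $Q_A$. As $a_g(\emptyset)=0$, Bessel's inequality gives $\sum_ja_g(\{j\})^2\le3$. Therefore each $g$ belongs to at most $48t^2$ of the sets $H_i$, and
\begin{equation}\label{eq:H}
\frac1m\sum_{i=1}^m|H_i|\le\frac{48t^2m}{k}.
\end{equation}
Telescoping twice,
$$
a_g(T)=\sum_{r=1}^ta_g(\{j_r\})+\sum_{q<r}\E_{Q_{T_{q-1}}}Yg(X)\chi_{j_q}\chi_{j_r}.
$$
Condition on $T_{q-1}$. By Bessel's inequality again, the $(q,r)$ term exceeds $1/(2t^2)$ for at most $36t^4$ of the possible pairs $\{j_q,j_r\}$. There are at least $m^2/16$ possible pairs, all equally likely.

Take a union bound over $g$, $q$ and $r$. With probability at least $1-288t^6/k$, the second sum is at most $1/4$ for every $g\in G$. On that event, a function outside $\bigcup_{i\in T}H_i$ has $a_g(T)\le1/2$, and so $R_{Q_T}(g)\ge(1-a_g(T))^2\ge1/4$.

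\vskip0.2cm
\emph{Part $(b)$.} Fix $i$ and $\pi$, and let $d=\dim E_i$. Let $\mu$ be a product law whose coordinates in a set $J$ are free, where $|J|=n$. For $j\in J$ let $\mu^{(j)}$ be $\mu$ with its $j$-th marginal replaced by $\pi$. We claim that
\begin{equation}\label{eq:step}
\frac1n\sum_{j\in J}d_i(\mu,\mu^{(j)})\le4\Bigl(\frac dn\Bigr)^{1/4}.
\end{equation}
We may assume that $1\le d\le n$. The density of $\mu^{(j)}$ with respect to $\mu$ is $1+\phi(x_j)$, where $\phi$ has mean zero and takes values in $[-1,3]$. Choose $u_j\in E_i$, thresholds $z_j$ and signs $s_j$ that attain the suprema. Then
$$
\sum_{j\in J}d_i(\mu,\mu^{(j)})=\E_\mu\sum_{j\in J}s_j\phi(X_j)\IND_{\{u_j(X)>z_j\}}\le\E_\mu\max_{v\in V}\sum_{j\in J}s_j\phi(X_j)v_j,
$$
where $V=\{(\IND_{\{u_j(x)>z_j\}})_{j\in J}:x\in\Omega\}$.

The vectors $(u_j(x)-z_j)_{j\in J}$ lie in an affine space of dimension at most $d$. The positivity sets of such a space have VC dimension at most $d$, so $|V|\le(en/d)^d$ by the Sauer--Shelah lemma (see \cite[Chapter 4]{Dud} for both facts). By Hoeffding's lemma each sum is subgaussian with variance parameter $4n$. The expected maximum is therefore at most $\sqrt{8nd\log(en/d)}$. Since $\log(ey)\le2\sqrt y$, this proves \eqref{eq:step}.

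Now condition on $j_1=i$, and pass from $\mu_i$ to $\mu_i^\pi$ by changing the coordinates $j_2,\dots,j_t$ one at a time. At each step \eqref{eq:step} applies with $n\ge m/2$. By symmetry, Jensen's inequality and \eqref{eq:H},
$$
\E\sum_{i\in T}d_i(\mu_i,\mu_i^\pi)\le4t^2\Bigl(\frac{96t^2}{k}\Bigr)^{1/4}.
$$
By Markov's inequality, $(b)$ fails with probability at most $Ct^{9/2}k^{-1/4}\le Ck^{-1/40}$. For $k\ge k_0$ the two failure probabilities sum to less than $1$.
\end{proof}

\subsection{Exposing the set $T$}

Fix $T$ as in Lemma \ref{lem:T}. Let $B$ be the law under which $Y$ is symmetric, each $X_i$ with $i\in T$ equals $0$ or $Y$ according to an independent fair coin, and the other coordinates are free. For $i\in T$ put
$$
S_i=\{(x,y)\in\Omega\times\{-1,1\}:\ x_i=0,\ \ x_j=y\text{ for all } j\in T\setminus\{i\}\}.
$$

\begin{Lemma}\label{lem:correct}
There are a law $B'\le(1+1/t)B$ and laws $\nu_i,\nu_i'$ on $S_i$ such that for every $i\in T$ and $g\in H_i$,
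\begin{equation}\label{eq:orth}
\E_{B'}Yg(X)\IND_{\{X_i=0\}}+\frac1t\E_{\nu_i}Yg(X)=0\qquad\text{and}\qquad\E_{\nu_i'}Yg(X)=0 .
\end{equation}
\end{Lemma}

\begin{proof}
Take arbitrary $u_i\in E_i$, $i\in T$, and set $\lambda_i=\max_{S_i}yu_i(x)$. Then $u_i\le\lambda_i$ almost surely under $\mu_i^{[1]}$, and $u_i\ge-\lambda_i$ almost surely under $\mu_i^{[-1]}$.

Let $\rho_i^s$ be the law of $X$ under $B$ given that $Y=s$ and $X_i=0$. This is $\mu_i^\pi$ for $\pi=([0]+[s])/2$. The four laws in Lemma \ref{lem:T}$(b)$ are within $2\gamma$ of one another, so
\begin{equation}\label{eq:tails}
\rho_i^s(u_i>\lambda_i)\le2\gamma\qquad\text{and}\qquad\rho_i^s(u_i<-\lambda_i)\le2\gamma .
\end{equation}
In particular $\lambda_i\ge0$, since otherwise the two events would cover $\Omega$. This holds for every $u_i\in E_i$, so the origin lies in the convex hull of the vectors $(yg(x))_{g\in H_i}$, $(x,y)\in S_i$. That gives $\nu_i'$.

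As $B'$ and the $\nu_i$ vary, the left-hand sides of the first identity in \eqref{eq:orth} form a vector that ranges over a compact convex set. To show that this set contains the origin, it suffices to find, for the given $u_i$, admissible laws with
\begin{equation}\label{eq:dual}
\sum_{i\in T}\Bigl(\E_{B'}Yu_i(X)\IND_{\{X_i=0\}}+\frac1t\E_{\nu_i}Yu_i(X)\Bigr)\ge0 .
\end{equation}
Let $\nu_i$ be a point mass at which $\lambda_i$ is attained. Let ${\cal A}$ be the event that $X_i=0$ and $|u_i(X)|>\lambda_i$ for some $i\in T$. By \eqref{eq:tails}, $B({\cal A})\le2t\gamma=1/(4t)$. Let $B'$ be $B$ conditioned on ${\cal A}^c$, so that $B'\le(1+1/t)B$.

If $v_i$ is $u_i$ truncated at $\pm\lambda_i$, then
$$
\bigl|\E_BYv_i(X)\IND_{\{X_i=0\}}\bigr|=\frac14\Bigl|\int_{-\lambda_i}^{\lambda_i}\bigl(\rho_i^{1}(u_i>z)-\rho_i^{-1}(u_i>z)\bigr)dz\Bigr|\le\gamma\lambda_i .
$$
Outside ${\cal A}$ we have $u_i\IND_{\{X_i=0\}}=v_i\IND_{\{X_i=0\}}$, and hence
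$$
\bigl|\E_{B'}Yu_i(X)\IND_{\{X_i=0\}}\bigr|\le\frac{(\gamma+2t\gamma)\lambda_i}{1-2t\gamma}\le\frac{\lambda_i}{t}.
$$
So every term in \eqref{eq:dual} is nonnegative.
\end{proof}

\begin{Theorem}\label{thm:expose}
There is a law $P\ge B'/7$ on $\Omega\times\{-1,1\}$ that exposes $T$.
\end{Theorem}

\begin{proof}
Let $b_i=B'(X_i=0)$, and note that $|b_i-\frac12|\le\frac1{2t}$. Put $w_i=\frac12+\frac1{2t}-b_i\in[0,\frac1t]$, and consider the measure
$$
\Pi=B'+\sum_{i\in T}\Bigl(\frac{\nu_i}{t}+w_i\nu_i'\Bigr)+\Bigl(5-\sum_{i\in T}w_i\Bigr)Q_T ,
$$
whose total mass is $7$. On its support $x_i\in\{0,y\}$ for every $i\in T$. Therefore
$$
R_\Pi(f_i)=\Pi(x_i=0)=b_i+\frac1t+w_i=\frac12+\frac3{2t}\le1,
$$
and this value does not depend on $i\in T$.

On the same support, $(g(x)-y)^2-(x_i-y)^2\ge-2yg(x)\IND_{\{x_i=0\}}$. If $g\in H_i$, the right-hand side has $\Pi$-integral zero by \eqref{eq:orth}, and so $R_\Pi(g)\ge R_\Pi(f_i)$. If $g$ is in none of the sets $H_i$, $i\in T$, then $R_\Pi(g)\ge4R_{Q_T}(g)\ge1$ by Lemma \ref{lem:T}$(a)$. Take $P=\Pi/7$.
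\end{proof}

\subsection{From an exposed set to a lower bound}

Let $\theta=100\eps\le1/2$. For $j\in T$ put
$$
\psi_j=b_j-\IND_{\{x_j=0\}}\qquad\text{and}\qquad P_j=P+\frac\theta7\,\psi_j\,B' .
$$
Then $P_j$ is a law and $|dP_j/dP-1|\le\theta$. Write $\ell_g=(g(x)-y)^2\in[0,4]$. Since $P$ exposes $T$, every $g\in G$ satisfies
$$
{\cal E}_{P_j}(g)\ge R_{P_j}(g)-R_{P_j}(f_j)\ge\frac\theta7\bigl(b_j(1-b_j)+\E_{B'}\psi_j\ell_g\bigr).
$$
The functions $\zeta_j=\frac12-\IND_{\{x_j=0\}}$ are orthogonal in $L_2(B)$ with norm $1/2$, and $\ell_g\,dB'/dB$ is bounded by $8$. Hence $\sum_{j\in T}(\E_{B'}\zeta_j\ell_g)^2\le16$, and $|\E_{B'}\zeta_j\ell_g|\le1/20$ for all but $6400$ indices $j$.

We may assume that $t\ge40$. Then $|\E_{B'}(\psi_j-\zeta_j)\ell_g|\le2/t\le1/20$ and $b_j(1-b_j)\ge1/5$. So for each $g\in G$,
$$
{\cal E}_{P_j}(g)\ge\frac{\theta}{70}>\eps\qquad\text{for all but at most $6400$ indices } j\in T.
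$$
Let ${\cal A}_j$ be the event that the output has $P_j$-excess risk at most $\eps$. It follows that $P^N({\cal A}_j)\le6400/t$ for some $j$. If the procedure succeeds for this $P_j$, the Cauchy--Schwarz inequality gives
$$
\frac14\le P_j^N({\cal A}_j)^2\le(1+\theta^2)^N\,\frac{6400}{t}.
$$
Thus $N\theta^2\ge\log(t/25600)$, which proves \eqref{eq:goal}.

The laws $P_j$ are $C$-regular. Indeed, $P_j\ge B'/14$, so an event of $B$-probability at least $1/2$ has $P_j$-probability at least $1/56$. Under $B$ and given $Y$, the coordinates are independent and have no atom heavier than $1/2$. Hence each nonzero $w\in U-U$ satisfies $|w(X)|\ge1/2$ with $B$-probability at least $1/2$, while $|w|\le2$ on $\Omega$. Also, every coordinate vanishes with $B$-probability $1/2$, so $\sigma^2\ge1/56$.

\subsubsection*{Completing the proof}

Let $K\le(1-\eta)\binom m2$. In the terminology of Section \ref{sec:pair}, at most $K$ pairs are covered. There are at most $\eta K$ pairs at which more than $1/\eta$ functions are refuted. Since $(1+\eta)K<\binom m2$, some pair is of neither kind. Lemma \ref{lem:pair} with $\Lambda=1$ and $p=\eta/64$ gives
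$$
N\ge\frac{\eta}{2048\,\eps^2}\log\frac1{4\delta}.
$$
If $k<k_0$, this is already $\gtrsim\eta\eps^{-2}\log(k/\delta)$. If $k\ge k_0$, combine it with \eqref{eq:goal}. The classical term $(\log m)/\eps$ and the upper bound are treated in Appendix \ref{app:upper}. \qed

\begin{thebibliography}{99}
\bibitem{Aich} O. Aichholzer, R. Fabila-Monroy, T. Hackl, M. van Kreveld, A. Pilz, P. Ramos and B. Vogtenhuber. Blocking Delaunay triangulations. \emph{Comput. Geom.} 46, 2013.
\bibitem{ADH} B. Aronov, M. Dulieu and F. Hurtado. Witness (Delaunay) graphs. \emph{Comput. Geom.} 44, 2011.
\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{BM} D. Bartl and S. Mendelson. Do we really need the Rademacher complexities? arXiv:2502.15118.
\bibitem{BZ} O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756.
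\bibitem{Dud} R. M. Dudley. \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.
\bibitem{GL} S. Ga\"iffas and G. Lecu\'e. Hyper-sparse optimal aggregation. arXiv:0912.1618.
\bibitem{HZC} D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588.
\bibitem{JRT} A. Juditsky, P. Rigollet and A. B. Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.} 36, 2008.
\bibitem{KRV} V. Kanade, P. Rebeschini and T. Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
\bibitem{LM} G. Lecu\'e and S. Mendelson. Aggregation via empirical risk minimization. \emph{Probab. Theory Related Fields} 145, 2009.
\bibitem{LR} G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42, 2014.
\bibitem{LBW} W. S. Lee, P. L. Bartlett and R. C. Williamson. The importance of convexity in learning with squared loss. \emph{IEEE Trans. Inform. Theory} 44, 1998.
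\bibitem{M} S. Mendelson. An optimal unrestricted learning procedure. arXiv:1707.05342.
\bibitem{M26} S. Mendelson. An (almost) optimal learning procedure in heavy-tailed problems. arXiv:2612.42400.
\bibitem{Ts03} A. B. Tsybakov. Optimal rates of aggregation. \emph{COLT}, 2003.
\bibitem{Ts09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendix
\section{The remaining parts of Theorem \ref{thm:tradeoff}}\label{app:upper}

Write $R=R_P$. Let $R_N$ and $\|\cdot\|_N$ be the empirical risk and the empirical $L_2$ norm, and put $r^2=C\log(m/\delta)/N$.

\subsubsection*{All the midpoints}
We prove \eqref{eq:known} using a two-point version of the criterion from \cite{LR}. By Bernstein's inequality, with probability at least $1-\delta$, all $f,h\in F$ satisfy
$$
\|f-h\|_N^2\le2\|f-h\|_{L_2}^2+r^2,\qquad R(f)-R(f^*)\le R_N(f)-R_N(f^*)+\tfrac18\|f-f^*\|_N^2+r^2 .
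$$
Let $(f,h)$ minimize $R_N(f)+R_N(h)-\frac18\|f-h\|_N^2$ over $F\times F$. Compare it with $(f,f^*)$ and with $(f^*,h)$, and add the two inequalities. On the event above,
$$
R(f)+R(h)-2R(f^*)\le\tfrac14\|f-h\|_N^2+2r^2\le\tfrac12\|f-h\|_{L_2}^2+3r^2 .
$$
By \eqref{eq:mid}, the excess risk of $(f+h)/2$ is at most $3r^2/2$.

\subsubsection*{A union of cliques}
Let $K<\binom m2$ and $s=\lfloor2K/m\rfloor+1$. Split $F$ into $\lceil m/s\rceil\le3k$ groups of size at most $s$. There are at most $m(s-1)/2\le K$ new midpoints within groups.

Use half of the sample to run the procedure above in every group. Use the other half to select the candidate with the smallest empirical risk. Apply \eqref{eq:known} to the group that contains $f^*$, and Hoeffding's inequality to the candidates. With probability at least $1-\delta$, the excess risk is
$$
\lesssim \frac{\log(m/\delta)}{N}+\sqrt{\frac{\log(k/\delta)}{N}},
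$$
which gives the upper bound.

\subsubsection*{The term $(\log m)/\eps$}
This is the standard shattering argument. Let $d=\lfloor\log_2m\rfloor$, and choose $d$ points of $\{-1,1\}^m$ on which $f_1,\dots,f_{2^d}$ realize all sign patterns. Give each point mass $8\eps/d$ and put the remaining mass at the origin. Let $Y=f_l(X)$ for a uniformly chosen $l\le2^d$.

If $N\le d/(128\eps)$, then with probability at least $7/8$ the sample misses at least half of the points. The labels of the missed points are independent signs. So with conditional probability at least $1/2$, the loss is at least $1$ on at least half of them. Thus, for some $l$, the excess risk is at least $2\eps$ with probability at least $7/16>\delta$.

\section{When the law of $X$ is known}\label{app:known}

\subsubsection*{The lower bound in Theorem \ref{thm:knownX}}
Let $X$ be uniform on $\{-1,1\}^m$ and $f_i=ax_i$, where $a=\sqrt{k\eps}/4$. For $g\in G$ define $b\in\R^m$ by $b_l=\E g(X)X_l/a$. If $\E(Y|X)=f_i(X)+f_j(X)$, then $R(f_i)=R(f_j)$, and Bessel's inequality gives $R(g)\ge R(f_i)-a^2\Gamma_{ij}(g)$, where
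$$
\Gamma_{ij}(g)=1-\|b-e_i-e_j\|_2^2=2b_i+2b_j-1-\|b\|_2^2=2b_j-\|b-e_i\|_2^2 .
$$
If $\Gamma_{ij}(g)>0$, then one of $b_i,b_j$ exceeds $(1+\|b\|_2^2)/4\ge\|b\|_2/2$. At most four coordinates of $b$ can do so.

For any $i$ we also have $\sum_{j\ne i}(\Gamma_{ij}(g))_+\le1$. This is clear if $b=e_i$. Otherwise it follows from $(2b_j-v)_+\le b_j^2/v$ with $v=\|b-e_i\|_2^2$. Hence $\sum_{i<j}(\Gamma_{ij}(g))_+\le4$. Summing over $G$, there is a pair with $\Gamma_{ij}(g)\le4|G|/\binom m2\le16/k$ for every $g\in G$.

For this pair let $Y\in\{-1,1\}$ have conditional mean $a(x_i+x_j)\pm\theta(x_i-x_j)$, where $\theta=8\sqrt{\eps/k}$. Since $\eps\le c/k$, these means lie in $[-\frac12,\frac12]$. The average of the two excess risks of any $g\in G$ is at least $2a\theta-16a^2/k=3\eps$. The Kullback--Leibler divergence between the two laws is $\lesssim\theta^2$. The testing argument of Lemma \ref{lem:pair} now gives $N\gtrsim k\log(1/\delta)/\eps$.

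\subsubsection*{The upper bound in Theorem \ref{thm:knownX}}
Split $F$ into $\lceil m/s\rceil$ blocks of size at most $s$. The union of two blocks, possibly equal, spans a subspace of $L_2$ of dimension at most $2s$. For any $w$ in that subspace, a uniformly random unit vector $u$ in it satisfies $|\inr{u,w}|\ge c_0\|w\|_{L_2}/\sqrt s$ with probability at least $1/2$. So there are $C\log(2s)$ unit vectors such that each difference of two functions from these blocks satisfies this inequality for one of them.

Put $\tau=2r\sqrt s/c_0$. For every two blocks, every $f$ in their union and every one of their unit vectors $u$, add $f\pm\tau u$ to the range. The number of new functions is $\lesssim m^2\log(2s)/s$. It is at most $K$ when $s=\min\{m,\lceil C'k\log(2k)\rceil\}$.

By Bernstein's inequality for the first half of the sample, with probability at least $1-\delta/2$ every empirical difference $R_N(f)-R_N(h)$ is within $r\|f-h\|_{L_2}+r^2$ of its mean. Preselect, as in \cite{LM,M}, the set
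$$
F_1=\{f\in F: R_N(f)\le R_N(h)+r\|f-h\|_{L_2}+r^2\text{ for all }h\in F\}.
$$
Let $D$ be its $L_2$ diameter, attained by $f$ and $h$. On the event above $f^*\in F_1$, and every member of $F_1$ has excess risk at most $2rD+2r^2$. If $D=0$, return $f$.

Otherwise choose one of the unit vectors $u$ associated with the blocks of $f$ and $h$, with a sign such that $\inr{h-f,u}\ge c_0D/\sqrt s$. Put $\alpha=\E(Y-f(X))u(X)$ and $\beta=\E(h(X)-Y)u(X)$. Then $\alpha+\beta=\inr{h-f,u}$, and
$$
R(f+\tau u)=R(f)-2\tau\alpha+\tau^2,\qquad R(h-\tau u)=R(h)-2\tau\beta+\tau^2 .
$$
The only unknown quantity in $\alpha$ and $\beta$ is $\E Yu(X)$, and $Yu(X)$ has variance at most $1$. A median of means based on the second half of the sample estimates it to within $r$, with probability at least $1-\delta/2$.

Return $f+\tau u$ if the estimate of $\alpha$ is the larger one, and $h-\tau u$ otherwise. The corresponding true value is at least $(\alpha+\beta)/2-r$. The excess risk is therefore at most
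$$
2rD+2r^2-\frac{c_0\tau D}{\sqrt s}+2\tau r+\tau^2=2r^2+2\tau r+\tau^2\lesssim\frac{k\log(2k)\log(m/\delta)}{N},
$$
as claimed. \qed

\end{document}
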